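# A SHORT PROOF OF CONVERGENCE FOR THE SUN–LIU DESCENT CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu [Acta Math. Vietnam. 37 (2012), 161–169] proved that their conjugate gradient method with a Grippo–Lucidi type line search satisfies $\liminf\|g_k\|=0$. They assumed a bounded level set, a gradient that is $L$-Lipschitz on a convex set containing it, and, when the parameter $u_1$ vanishes, the restriction $Lc<1$ on the step constant $c$. We give a short direct proof that treats all parameter values at once, by bounding each gradient by a constant times the lengths of the two adjacent steps. The proof needs only that the objective is continuously differentiable and bounded below, with gradient Lipschitz on the initial level set. It yields $\sum\|g_k\|^2<\infty$ for every $c>0$.

*2000 Mathematics Subject Classification.* 90C30, 65K05.

*Key words and phrases.* Conjugate gradient method, Grippo–Lucidi line search, global convergence.

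## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

for a continuously differentiable function $f$ with gradient $g$. Writing $g_k=g(x_k)$, a conjugate gradient method starts from $x_1$ and $d_1=-g_1$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

The Polak–Ribière–Polyak (PRP) and Liu–Storey (LS) methods take

$$\beta_{k+1}^{\rm PRP}=\frac{g_{k+1}^\top(g_{k+1}-g_k)}{\|g_k\|^2},\qquad \beta_{k+1}^{\rm LS}=\frac{g_{k+1}^\top(g_{k+1}-g_k)}{-g_k^\top d_k},$$

where $\|\cdot\|$ is the Euclidean norm.

Grippo and Lucidi [2] made the PRP method converge on nonconvex functions through a line search that also tests the next direction. Yu, Guan and Wei [6] gave a less demanding search for the same method, and Shi and Guo [4] treated a family joining PRP to LS. Building on these papers, Sun and Liu [5] chose

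$$\beta_{k+1}=\frac{g_{k+1}^\top(g_{k+1}-g_k)}{D_k},\qquad D_k=u_1\|g_k\|^2-u_2g_k^\top d_k, \tag{1.3}$$

with $u_1,u_2\ge0$ and $u_1+u_2>0$. Their search uses no Lipschitz constant and asks only for descent, $g_k^\top d_k<0$.

Their main result [5, Theorem 3.1] is that $\liminf\|g_k\|=0$ along any infinite run. It assumes that the level set $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded, that $g$ is $L$-Lipschitz on a convex set containing $\Omega$, and that $Lc<1$ if $u_1=0$. Their proof, the only one we know, argues by contradiction. It distributes the iterations between two index sets and treats $u_1>0$ and $u_1=0$ separately on each.

We replace this analysis by the single inequality

$$\|g_{k+1}\|\le C\big(\|x_{k+1}-x_k\|+\|x_{k+2}-x_{k+1}\|\big), \tag{1.4}$$

whose right side is square summable by the decrease condition of the line search. The idea of controlling a gradient through two consecutive directions comes from Dai et al. [1, Theorem 2.3], who used it under the strong Wolfe conditions; see [3] for a recent application to vector optimization. Here the Lipschitz inequality takes the place of the Wolfe curvature condition. We also use the elementary estimates of [5] for directions and steps, and we prove all of them below.

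Our standing hypotheses are the following.

**Assumption 1.1.**

(H1) $f_*:=\inf f>-\infty$.

(H2) For some $L>0$, we have $\|g(x)-g(y)\|\le L\|x-y\|$ whenever $x,y\in\Omega$.

The hypotheses of [5] imply both conditions, since a bounded $\Omega$ is compact.

Section 2 recalls the method and analyses its line search. Section 3 proves convergence, and Section 4 concludes.

## 2. The Sun–Liu method

We state the method of [5] without its stopping test. If $g_1=0$ there is nothing to do, so we suppose $g_1\ne0$.

**Algorithm 2.1.**

*Step 0.* Fix $c>0$, $\rho,\mu\in(0,1)$, and $u_1,u_2\ge0$ with $u_1+u_2>0$. Put $d_1=-g_1$ and $k=1$.

*Step 1.* Put $s_k=cD_k/\|d_k\|^2$. Let $\alpha_k$ be the first $\alpha$ among $s_k,\rho s_k,\rho^2s_k,\dots$ for which $z=x_k+\alpha d_k$ passes the two tests

$$f(z)\le f(x_k)+\mu\alpha\big(g_k^\top d_k-c\alpha\|d_k\|^2\big), \tag{2.1}$$

$$g(z)^\top d(z)<0,\quad\text{where}\quad d(z)=-g(z)+\frac{g(z)^\top(g(z)-g_k)}{D_k}\,d_k. \tag{2.2}$$

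*Step 2.* Put $x_{k+1}=x_k+\alpha_kd_k$ and $d_{k+1}=d(x_{k+1})$. Increase $k$ by one and return to Step 1.

It is convenient to measure steps by their length. When $g_k^\top d_k<0$, set

$$e_k=\frac{d_k}{\|d_k\|},\qquad \sigma_k=-g_k^\top e_k>0,\qquad r_k=\frac{D_k}{\|d_k\|}>0,\qquad t_k=\|x_{k+1}-x_k\|.$$

The search then tries the points $z=x_k+te_k$ for $t=cr_k,\rho cr_k,\dots$, and test (2.1) reads

$$f(z)\le f(x_k)-\mu t(\sigma_k+ct). \tag{2.3}$$

If $x_k,z\in\Omega$, the Cauchy–Schwarz inequality and (H2) give

$$d(z)=-g(z)+b\,e_k\quad\text{with}\quad |b|=\frac{|g(z)^\top(g(z)-g_k)|}{r_k}\le\frac{Lt}{r_k}\|g(z)\|. \tag{2.4}$$

**Lemma 2.1.** *Under (H2), Algorithm 2.1 is well defined. For every $k$ we have $x_k\in\Omega$, $g_k^\top d_k<0$, and*

$$t_k\ge\min\Big\{cr_k,\ \frac{\rho r_k}{L},\ \rho\nu\sigma_k\Big\},\qquad\text{where }\ \nu=\frac{1-\mu}{L+2\mu c}. \tag{2.5}$$

*Proof.* Suppose that $x_k\in\Omega$ and $g_k^\top d_k<0$, as is true for $k=1$. Put

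$$h(t)=f(x_k+te_k)-f(x_k)+\mu t(\sigma_k+ct).$$

Then $h(0)=0$ and $h'(0)=-(1-\mu)\sigma_k<0$. Let $T$ be the first positive zero of $h'$, with $T=\infty$ if there is none. If $T$ is finite, then $h(T)<0$, so $x_k+Te_k\in\Omega$ and (H2) gives

$$(1-\mu)\sigma_k=h'(T)-h'(0)\le(L+2\mu c)T.$$

Thus $T\ge\nu\sigma_k$.

Now let $0<t<\min\{r_k/L,\nu\sigma_k\}$ and $z=x_k+te_k$. Since $h(t)<0$, test (2.3) holds and $z\in\Omega$. Since $h'(t)<0$, we have $g(z)^\top e_k<0$, so $g(z)\ne0$. By (2.4),

$$g(z)^\top d(z)\le-\Big(1-\frac{Lt}{r_k}\Big)\|g(z)\|^2<0.$$

So every such $t$ passes both tests, and the search terminates. Either $t_k=cr_k$ or the length $t_k/\rho$ was rejected, which proves (2.5). Finally, (2.1) and (2.2) give $x_{k+1}\in\Omega$ and $g_{k+1}^\top d_{k+1}<0$, completing the induction. □

## 3. Global convergence

Define the positive constants

$$M=1+Lc,\qquad \lambda=\frac{u_1}{M}+u_2,\qquad \kappa=\min\Big\{c\lambda,\frac{\rho\lambda}{L},\rho\nu\Big\},\qquad C=M\Big(L+\frac1\kappa\Big).$$

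Applying (2.4) to the accepted step $t_k\le cr_k$, we obtain

$$d_{k+1}=-g_{k+1}+b_ke_k\quad\text{with}\quad|b_k|\le Lc\,\|g_{k+1}\|. \tag{3.1}$$

**Lemma 3.1.** *Under (H2), for every $k\ge1$,*

$$\|d_k\|\le M\|g_k\|\qquad\text{and}\qquad t_k\ge\kappa\sigma_k.$$

*Proof.* The first bound follows from $d_1=-g_1$ and (3.1). Together with $\|g_k\|\ge\sigma_k$, it gives

$$r_k=u_1\frac{\|g_k\|^2}{\|d_k\|}+u_2\sigma_k\ge\lambda\sigma_k.$$

Inserting this in (2.5) gives the second bound. □

**Theorem 3.1.** *Under Assumption 1.1, for every choice of the parameters in Step 0, Algorithm 2.1 satisfies*

$$\sum_{k=1}^\infty\|g_k\|^2\le\frac{4C^2}{\mu c}\big(f(x_1)-f_*\big). \tag{3.2}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (H2), $|g_{k+1}^\top e_k|\le\sigma_k+Lt_k$. Take the inner product of (3.1) with $g_{k+1}$. Since $\|d_{k+1}\|$ and $|b_k|$ are both at most $M\|g_{k+1}\|$, we get

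$$\|g_{k+1}\|^2=\sigma_{k+1}\|d_{k+1}\|+b_k\,g_{k+1}^\top e_k\le M\|g_{k+1}\|\,(\sigma_{k+1}+\sigma_k+Lt_k). \tag{3.3}$$

By Lemma 3.1, it follows that

$$\|g_{k+1}\|\le C(t_k+t_{k+1}),$$

which is (1.4). With $t_0=0$ this also holds for $k=0$, because $\|g_1\|=\sigma_1\le t_1/\kappa$. By (2.3), $\mu c\,t_k^2\le f(x_k)-f(x_{k+1})$. Hence

$$\sum_{k=1}^\infty\|g_k\|^2\le4C^2\sum_{k=1}^\infty t_k^2\le\frac{4C^2}{\mu c}\big(f(x_1)-f_*\big).\qquad\square$$

**Remark 3.1.** A stopping test only truncates the sequence, so Theorem 3.1 contains [5, Theorem 3.1]. Moreover, by (3.2), the test $\|g_k\|\le\varepsilon$ with $\varepsilon>0$ is met after at most $4C^2(f(x_1)-f_*)/(\mu c\,\varepsilon^2)$ iterations.

**Remark 3.2.** The first bound in Lemma 3.1, the summability of $t_k^2$, the three lower bounds in (2.5) (up to constants), and the identity in (3.3) all occur in [5]. Two observations remove the case analysis made there.

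1. The inequality $r_k\ge\lambda\sigma_k$ merges the three lower bounds into one, so no index sets are needed.
2. In [5], the factor $|g_{k+1}^\top e_k|$ is bounded by $\|g_{k+1}\|$. For $u_1=0$ this leaves a term $Lc\|g_{k+1}\|^2$, which is absorbed by assuming $Lc<1$. The bound $\sigma_k+Lt_k$ is of the order of the step for all parameter values.

**Remark 3.3.** The first zero of $h'$ in Lemma 2.1 is the usual device for showing that Wolfe steps exist. Here it settles two points left implicit in [5]: the trial points at which (H2) is applied lie in $\Omega$, and short trial steps cannot land on a stationary point, where the strict test (2.2) would fail.

## 4. Conclusion

Convergence of the Sun–Liu method follows from one estimate: each gradient is at most a constant times the sum of the two adjacent step lengths. The proof uses no subsequences, no argument by contradiction, and no distinction between parameter values. Under Assumption 1.1 it gives square summability of the gradients, without a bounded level set or the condition $Lc<1$. The algorithm is unchanged, and we refer to [5] for numerical experiments.

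## References

[1] Y. H. Dai, J. Y. Han, G. H. Liu, D. F. Sun, H. X. Yin and Y. X. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.* **10** (1999), 345–358.

[2] L. Grippo and S. Lucidi, A globally convergent version of the Polak–Ribière conjugate gradient method, *Math. Program.* **78** (1997), 375–391.

[3] L. R. Lucambio Pérez and L. F. Prudente, On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization, arXiv:2611.37617 (2026).

[4] Z. J. Shi and J. H. Guo, A new family of conjugate gradient methods, *J. Comput. Appl. Math.* **224** (2009), 444–457.

[5] M. Sun and J. Liu, An improved descent conjugate gradient method and its convergence, *Acta Math. Vietnam.* **37**(2) (2012), 161–169.

[6] G. H. Yu, L. T. Guan and Z. X. Wei, A globally convergent Polak–Ribière–Polyak conjugate gradient method with Armijo-type line search, *Numer. Math. J. Chin. Univ. (Engl. Ser.)* **15**(4) (2006), 357–366.
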